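# Recursion for Syntax with Bindings without a Supply of Fresh Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gheri and Popescu characterized terms modulo alpha-equivalence as the initial model of a Horn theory of constructors, freshness and substitution. Their theorem needs single-variable binders and a regular cardinal of variables exceeding the branching of the syntax. We prove an initiality theorem for every nonempty set of variables, finite or infinite, every branching, and all finite binders: the unsorted terms generated by the constructors and finite parallel substitution form the initial model of five equation schemes. Infinite binders are also covered, given infinitely many variables of each varsort and correspondingly wide substitutions. Over finitely many variables, the schemes entail every equation in term metavariables that holds in all semantic domains. We also show that the original clauses can fail when either regularity or the branching bound is dropped, and that finite laws for unary substitution with only freshness premises cannot repair them. A rule with equational premises does repair them, and yields the original theorem as a corollary.

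## 1 Introduction

A recursion principle for syntax with bindings says when clauses written with named bound variables define a function on alpha-equivalence classes. If the principle also handles substitution, the function comes with its substitution lemma. Proofs of such principles keep returning to one step: choose a variable that is fresh for everything in sight.

Gheri and Popescu [7] secured this step for infinitely branching syntax by working in what we call the *regular setting*. There, each binder binds one variable, each sort of variables (*varsort*) has $\kappa$ members for an infinite regular cardinal $\kappa$, and each operation has fewer than $\kappa$ inputs. Generalizing [18], they proved that the terms then form the initial *freshness-substitution (FS) model* [7, §4.2].

Later work allows much richer binders, but retains a sufficiently large regular cardinal of variables [2, 3]. For finitary syntax over infinitely many variables, the Horn clauses have been replaced by unconditional equations [16].

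In this paper we remove the relation between the number of variables and the branching of the syntax.

- **Recursion (Theorem 8).** For any nonempty set of variables, any branching and any finite binders, the terms generated by the constructors and finite parallel substitution are initial for five equation schemes. The same schemes cover infinite binders if every varsort is infinite and substitutions may be as wide as the binders.
- **Completeness (Theorem 10).** If substitutions may change all the variables, in particular if there are finitely many, the schemes entail all equations in term metavariables that are valid in semantic domains.
- **Unary substitution (Theorems 11 and 12).** For every infinite number of variables there is a signature, just outside the regular setting, for which the FS clauses do not give recursion. Adding all valid finite laws with freshness premises does not help. For single-variable binders, one rule with equational premises restores recursion and implies the theorem of [7].

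As in the recursion theorem of [7, §4.2], variables have sorts and terms do not.

Section 2 explains our choices on examples. Section 3 develops the terms and proves the combinatorial fact behind the main theorem, using Menger's theorem. Section 4 treats recursion and semantic interpretation, Section 5 returns to unary substitution, and Section 6 discusses related work.

## 2 Design Decisions

### 2.1 Running Out of Variables

Fresh variables can be unavailable for several reasons. A logic may allow only $k$ variables. A countable conjunction may mention every member of a countable set of variables. If the number $\kappa$ of variables is singular, two layers of operations with fewer than $\kappa$ inputs already exhaust them.

One can always add variables to the syntax. A recursion principle for the enlarged syntax, however, asks the target to interpret the new variables, their binders and their substitutions. We want a principle whose hypotheses mention only the given variables.

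### 2.2 Parallel Substitution

Suppose that all variables occur in $W$, and let $W^*$ be $W$ with $x$ and $y$ exchanged. Then $\lambda x.\lambda y.W$ and $\lambda y.\lambda x.W^*$ have the same binding structure, but converting one into the other by successive renamings requires a spare variable. We therefore take parallel substitution as primitive. Section 5.1 turns this observation into an impossibility theorem.

### 2.3 Substitutions That Cannot Be Carried Out

Let the only variables be $p,q,r,s$. The expressions

$$
(\mathsf{Abs}\ p\ g(p,q,h(r,s)))\,[h(p,q)/q]
\qquad\text{and}\qquad
(\mathsf{Abs}\ r\ g(r,h(p,q),s))\,[h(r,s)/s]
$$

denote the same abstraction. All four variables are free in it, so its bound variable has no available name. We keep such abstractions, because this makes substitution total.

The price is that the axioms must identify the two expressions, although neither substitution can pass under its binder. Here both expressions arise from

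$$
(\mathsf{Abs}\ p\ g(p,q,s))\,[h(p,q)/q,\ h(r,s)/s]
$$

by carrying out one half of the substitution. In general, we need a chain of such steps in which every intermediate body can itself be written with the given variables, even though its inner binders compete for them. Finding this chain is the main part of the proof.

## 3 General Terms with Bindings

We define terms (3.1) and single out those that can be written with the given variables (3.2). We then show that these are closed under contraction (3.3) and construct the chains (3.4). We work in ZFC.

### 3.1 Terms and Abstractions

Fix a nonempty set $V$ of variables, each having a varsort. A *binder type* is a nonempty family $(\beta_i)_{i\in I}$ of varsorts. A *binder* of this type is a family $\bar x=(x_i)_{i\in I}$ of distinct variables with these varsorts. We also write $\bar x$ for its set of members.

A *signature* consists of a set of binder types, each having at least one binder, and a set of operation symbols. Each symbol has a set of *free inputs* and a set of *bound inputs*, of any cardinalities.

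We represent alpha-equivalence classes by nameless trees [4, 8]. The trees are well-founded and have four kinds of nodes:

- leaves labelled by variables;
- operation nodes, with one child for each input;
- binder nodes, labelled by a binder type and having one child;
- pointer leaves $(n,i)$, referring to slot $i$ of the $n$-th binder node above.

Apart from the root, the binder nodes are exactly the children at bound inputs. An *item* is a tree in which every pointer has a referent. It is an *abstraction* if its root is a binder node, and a *term* otherwise. We write $\mathrm{FV}\,Z$ for the set of variables occurring in $Z$. The *rank* of $Z$ is its ordinal height.

The constructors $\mathsf{Var}\ x$ and $\mathsf{Op}\ \delta\ (Z_i)_i$ are the evident ones, and we often write $x$ for $\mathsf{Var}\ x$. The abstraction $\mathsf{Abs}\ \bar x\ X$ places a binder node above the term $X$ and turns each leaf $x_i$ into a pointer to its slot $i$. Conversely, the *opening* $A@d$ of an abstraction at a family $d$ of terms deletes the root and replaces the pointers to its slot $i$ by $d_i$.

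An *assignment* $\rho$ maps variables to terms, and $Z[\rho]$ replaces each variable leaf $v$ by $\rho\,v$. We put $(\rho\bullet\tau)\,v=(\rho\,v)[\tau]$, and write $\rho\langle\bar x\leftarrow d\rangle$ for $\rho$ updated on $\bar x$. Unary substitution is written $Z[Y/y]$. A *renaming* is a map $V\to V$, viewed as an assignment.

A *subterm* of $Z$ is a subtree that is itself a term, so that no pointer leaves it. The *components* of $Z$ are its outermost proper subterms.

**Prop 1.**

1. $Z[\rho]=Z[\tau]$ iff $\rho$ and $\tau$ agree on $\mathrm{FV}\,Z$. The rank of $Z[\rho]$ is at least that of $Z$, with equality for renamings.
2. $(\mathsf{Abs}\ \bar x\ X)[\rho]@d=X[\rho\langle\bar x\leftarrow d\rangle]$. If $\bar y$ has the type of $A$ and is disjoint from $\mathrm{FV}\,A$, then $A=\mathsf{Abs}\ \bar y\ (A@\bar y)$.
3. A position of $Z$ carries a subterm of $Z$ iff it carries a subterm of $Z[\rho]$. Hence, if $Z$ is not a variable, the components of $Z[\rho]$ are the terms $Z'[\rho]$ for the components $Z'$ of $Z$.
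4. Let $u\ne u'$ be variables. An abstraction is determined by its type and its openings at families with values in $\{u,u'\}$.

*Proof.* The first two points follow from the definitions. The third holds because no pointer leaves a substituted term. For the fourth, these openings have the same shape as the body, and a leaf points to slot $i$ of the root iff it is labelled $d_i$ in the opening at every such $d$. ∎

### 3.2 Named and Expressible Items

Fix an infinite cardinal $\mu$, which will bound the width of substitutions. A set is *small* if it has fewer than $\mu$ members. An assignment is *small* if it is the identity outside a small set.

**Assumption 2.** All binders are small. If $\mu$ is uncountable, every varsort has infinitely many variables.

For $\mu=\aleph_0$, the assumption says only that binders are finite. No cardinal is assumed regular, and branching is unrestricted.

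An item is *named* if it is generated by the constructors. The named items are thus the raw syntax trees over $V$ (*quasiterms*), identified when they differ only in the names of their bound variables.

An item is *expressible* if it is generated by the constructors together with substitution along small assignments of expressible terms. We call such assignments expressible too.

**Prop 3.**

1. In the regular setting, all items are named.
2. Let $\mu$ be uncountable. For every binder type there are a binder $\bar z$ and small renamings $\iota,\iota'$ such that the range of $\iota$ avoids $\bar z$ and $\iota\bullet\iota'$ is the identity. Moreover, all items are expressible.

*Proof.* (1) By regularity, every item has fewer than $\kappa$ free variables. Use Prop 1(2) and induction on rank.

(2) For each varsort occurring $\nu>0$ times in the type, choose $\nu+\aleph_0$ variables of that varsort. Their union $F$ is small, and we can choose $\bar z$ in $F$ with $|F\setminus\bar z|=|F|$. Let $\iota$ inject $F$ into $F\setminus\bar z$, and let $\iota'$ be a left inverse, both being the identity outside $F$. Every abstraction of this type satisfies

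$$A=(\mathsf{Abs}\ \bar z\ (A[\iota]@\bar z))[\iota'].$$

The body has smaller rank than $A$, so the last claim follows by induction. ∎

In particular, in the regular setting our items are the good terms and abstractions of [7].

**Prop 4.** Subterms of expressible items are expressible.

*Proof.* Use induction on the generation of the item. A proper subterm of $\mathsf{Op}\ \delta\ (Z_i)_i$ is a subterm of some $Z_i$. A subterm of $\mathsf{Abs}\ \bar x\ Y$ is a subterm of $Y$. A subterm of $Z[\rho]$ is either $Z'[\rho]$ for a subterm $Z'$ of $Z$, or a subterm of some $\rho\,v$. ∎

### 3.3 Contractions

In this subsection, $\mu=\aleph_0$. Replacing subterms by variables can increase the number of variables needed under a binder: $g(x)$ and $h(x)$ need one variable, whereas their replacements may need two. We describe replacements that are always harmless.

A *colouring* is a partial map $c$ from terms to $V$ such that:

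- every variable is coloured, and all but finitely many are coloured by themselves;
- every coloured term other than a variable has a component of the same colour.

The *contraction* $Z^c$ replaces each outermost occurrence of a coloured subterm of $Z$ by its colour. For an assignment $\tau$, put $\tau^c\,v=(\tau\,v)^c$. If $\tau$ is small, so is $\tau^c$.

Given a colouring $c$, a small assignment $\tau$ and a finite set $N\subseteq V$, we define a *pullback* $c'$. For each colour $v$ of the form $c(\tau\,w)$ with $w\notin N$, choose one such $w$ and call it $r(v)$. Put

$$c'(Z)=r(c(Z[\tau]))\qquad\text{if }\mathrm{FV}\,Z\cap N=\emptyset\text{ and }Z[\tau]\text{ is }c\text{-coloured}.$$

The remaining variables are coloured by themselves, and the remaining terms are uncoloured.

**Prop 5.** The map $c'$ is well defined and is a colouring. Moreover:

1. $(Z[\tau])^c=Z^{c'}[\tau^c]$ for every item $Z$ with $\mathrm{FV}\,Z\cap N=\emptyset$.
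2. If $N=\bar x$, then $(\mathsf{Abs}\ \bar x\ Y)^{c'}=\mathsf{Abs}\ \bar x\ (Y^{c'})$.

*Proof.* Suppose that $\mathrm{FV}\,Z$ avoids $N$ and that $Z[\tau]$ has colour $v$. If $Z$ is not a variable, Prop 1(3) gives a component $Z'$ such that $Z'[\tau]$ has colour $v$. Repeating this, we reach a variable $w\notin N$ with $c(\tau\,w)=v$. So $r(v)$ is defined, and $c'$ satisfies the condition on components.

The partial map $w\mapsto c(\tau\,w)$ is the identity outside some finite $E\supseteq N$. Every $w$ outside $E$ and the image of $E$ has $c'(w)=w$. Thus $c'$ is a colouring.

We prove (1) by induction on $Z$.

- If $Z[\tau]$ has colour $v$, the right side is $(\tau\,r(v))^c=v$, as is the left side.
- If $Z$ is a variable $w$ and $\tau\,w$ is uncoloured, both sides are $(\tau\,w)^c$.
- Otherwise $Z$ is not a variable, and neither $Z$ nor $Z[\tau]$ is coloured. Both contractions act separately on components, so Prop 1(3) and the induction hypothesis apply.

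For (2), the subterm occurrences of $\mathsf{Abs}\ \bar x\ Y$ are those of $Y$ that contain no variable of $\bar x$. Their colours lie outside $\bar x$. Every other subterm of $Y$ is uncoloured, or is a variable of $\bar x$ coloured by itself. ∎

**Prop 6.** Every contraction of an expressible item is expressible.

*Proof.* Use induction on the generation of the item, for all colourings at once. A variable contracts to a variable. The term $\mathsf{Op}\ \delta\ (Z_i)_i$ contracts to a variable or to $\mathsf{Op}\ \delta\ (Z_i^c)_i$. For $Z[\tau]$, apply Prop 5(1) with $N=\emptyset$. For an abstraction, Prop 5 with $\tau=\mathsf{Var}$ and $N=\bar x$ gives

$$(\mathsf{Abs}\ \bar x\ Y)^c=(\mathsf{Abs}\ \bar x\ (Y^{c'}))[\mathsf{Var}^c].\qquad∎$$

### 3.4 Presentations

We return to arbitrary $\mu$. A *presentation* of an abstraction $A$ consists of a binder $\bar x$, an expressible term $Y$ and an expressible assignment $\tau$ with

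$$A=(\mathsf{Abs}\ \bar x\ Y)[\tau].$$

We write it as $(B,\tau)$, where $B=\mathsf{Abs}\ \bar x\ Y$, and keep $\bar x$ as part of the data. Since substitutions compose, every expressible abstraction has a presentation.

Let $(B,\tau)$ and $(B',\tau')$ be presentations of $A$ with binders $\bar x$ and $\bar y$. There is a *step* from the first to the second if $B'=B[\theta]$ for an expressible assignment $\theta$, and $\bar y$ exhausts $V$ only if $\bar x$ does. The last condition is automatic for finite binders. Two presentations are *connected* if a finite chain of steps, taken in either direction, joins them.

We use Menger's theorem in the following form [1, Theorem 1.6]. Given two sets of vertices in a possibly infinite digraph, there are a family of disjoint paths from the first set to the second, and a choice of one vertex on each path, such that the chosen vertices meet every path from the first set to the second. We need only the classical case in which some finite set meets all such paths.

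**Prop 7.** Any two presentations of an abstraction are connected.

*Proof.* Suppose first that $\mu$ is uncountable, and take $\bar z,\iota,\iota'$ from Prop 3(2). Then $(A[\iota],\iota')$ is a presentation of $A$ with binder $\bar z$, which does not exhaust $V$. Every presentation $(B,\tau)$ has a step to it, since $A[\iota]=B[\tau\bullet\iota]$.

Now let $\mu=\aleph_0$. Let the presentations be $(B_1,\tau_1)$ and $(B_2,\tau_2)$, with binders $\bar x_1$ and $\bar x_2$. Choose a finite set $F\supseteq\bar x_1\cup\bar x_2$ of variables outside which $\tau_1$ and $\tau_2$ are the identity. We construct a third presentation and connect both to it.

*(a) A cut.* Consider the digraph whose vertices are the subterms of $A$, with an edge from each to each of its components. Equal subterms are the same vertex. Ranks decrease along edges. Call a path *complete* if it leads from a component of $A$ to a variable in $F$.

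By Prop 1(3), a complete path can be followed through components of $B_1$ until a variable $w\in\mathrm{FV}\,B_1$ is reached. At that point the path is at $\tau_1w$. We have $w\in F$, since otherwise the path would end at $w\notin F$. Thus $\{\tau_1w\mid w\in F\setminus\bar x_1\}$ meets every complete path.

Menger's theorem gives disjoint complete paths and a set $J$, consisting of one vertex from each, that meets all complete paths. By the preceding paragraph, $|J|\le|F\setminus\bar x_1|$. Choose distinct variables $v_j\in F\setminus\bar x_1$ for $j\in J$, and let $P_j$ be the part of the path through $j$ that starts at $j$.

Colour the vertices of $P_j$ by $v_j$, and colour each remaining variable by itself. This defines a colouring $c$, which is injective on $J\cup(V\setminus F)$. We claim:

$$\text{every outermost coloured occurrence in }A\text{ belongs to }J\cup(V\setminus F).\tag{1}$$

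Indeed, let $X$ be such an occurrence, other than a variable outside $F$. The subterm occurrences above it are uncoloured, so they are not in $J$. If $X$ lies on no $P_j$, it is a variable in $F$, and we have a complete path avoiding $J$, which is impossible. So $X$ lies on some $P_j$. Continuing along $P_j$ gives a complete path, which meets $J$ only if $X=j$. This proves (1).

Put $C=A^c$. Let $\gamma$ send each $v_j$ to $j$ and fix the other variables. By (1), $C[\gamma]=A$ and $\mathrm{FV}\,C$ avoids $\bar x_1$. By Props 4 and 6, $\gamma$ and $C$ are expressible. Applying Prop 1(2) to any presentation of $C$ shows that $C@\bar x_1$ is expressible. Hence $(C,\gamma)$ is a presentation of $A$ with binder $\bar x_1$.

Let $(B,\tau)$, with $B=\mathsf{Abs}\ \bar x\ Y$, be either of the given presentations.

*(b) Removing repetitions.* Suppose that distinct subterms of $B$ become equal under $\tau$. Consider a position of least depth at which their labels differ. One of them has a variable $w$ there, and the other has a subtree $X\ne w$ with $X[\tau]=\tau\,w$. By Prop 1(3), $X$ is a subterm of $B$.

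We may assume $w\in F$. If $X$ is not a variable, this is forced. If it is a variable, at least one of $X,w$ is in $F$, and we can exchange their roles. Also $w\notin\mathrm{FV}\,X$, since $\tau\,w$ cannot be a proper subtree of itself.

By Prop 4, $X$ is expressible. So there is a step from $(B,\tau)$ to $(B[X/w],\tau)$, where $B[X/w]=\mathsf{Abs}\ \bar x\ (Y[X/w])$. This step decreases $|F\cap\mathrm{FV}\,B|$. After finitely many steps, we may therefore assume:

$$Z\mapsto Z[\tau]\text{ is injective on the subterms of }B.\tag{2}$$

*(c) A common source.* Let $c'$ be a pullback of $c$ for $\tau$ and $N=\bar x$, and put

$$B'=B^{c'}=\mathsf{Abs}\ \bar x\ (Y^{c'}).$$

By Prop 6, $Y^{c'}$ and $\tau^c$ are expressible. By Prop 5, $B'[\tau^c]=C$. So $(B',\tau^c\bullet\gamma)$ is a presentation of $A$ with a step to $(C,\gamma)$. It remains to find a step from it to $(B,\tau)$.

Let $Z$ be an outermost $c'$-coloured occurrence in $B$, with colour $w$. We show that $w$ determines the term $Z$.

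- If $\tau\,w$ is not $c$-coloured, then $w$ is not a value of $r$, so $Z=w$.
- Otherwise $Z[\tau]$ has the same $c$-colour as $\tau\,w$. It is an outermost coloured occurrence in $A$, because a coloured occurrence above it would give one above $Z$, by Prop 1(3). By (1) and the injectivity of $c$ on $J\cup(V\setminus F)$, the variable $w$ determines $Z[\tau]$. By (2), it determines $Z$.

Let $\eta$ send each such $w$ to its $Z$ and fix the other variables. Then $B'[\eta]=B$, and the values of $\eta$ are expressible by Prop 4.

Finally, $\eta$ is small. If $\eta\,w$ is not a variable, then $(\eta\,w)[\tau]$ is some $j\in J$, so $w=r(v_j)$. If $\eta\,w$ is a variable $u\ne w$, then $w=c'(u)\ne u$. Each case arises for only finitely many $w$. ∎

## 4 Definition Principles

We now prove the recursion theorem (4.1), and deduce semantic interpretation and completeness (4.2).

### 4.1 Substitution-Sensitive Recursion

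A *substitution model* $M$ consists of:

- two sets $M_t$ and $M_a$, corresponding to terms and abstractions;
- operations $\mathsf{VAR}\ x$, $\mathsf{OP}\ \delta$ and $\mathsf{ABS}\ \bar x$, with the arities of the constructors;
- on each of the two sets, an operation $a[\rho]$, defined for all $\rho:V\to M_t$ that agree with $\mathsf{VAR}$ outside a small set.

We use the notation for assignments in $M$ as well, reading a variable $v$ as $\mathsf{VAR}\ v$. For $N\subseteq V$, write $N\mathbin{\#}a$ if $a=b[\iota]$ for some $b$ and some small renaming $\iota$ whose range avoids $N$. The model must satisfy:

- **(E1)** $(\mathsf{VAR}\ x)[\rho]=\rho\,x$.
- **(E2)** $(\mathsf{OP}\ \delta\ (a_i)_i)[\rho]=\mathsf{OP}\ \delta\ (a_i[\rho])_i$.
- **(E3)** $a[\mathsf{VAR}]=a$.
- **(E4)** $a[\rho][\tau]=a[\rho\bullet\tau]$.
- **(E5)** $(\mathsf{ABS}\ \bar x\ a)[\rho]=\mathsf{ABS}\ \bar y\ (a[\rho\langle\bar x\leftarrow\bar y\rangle])$, if $\bar x$ and $\bar y$ have the same type and there is a set $N$ with $N\mathbin{\#}a$ and $\bar y\mathbin{\#}\rho\,v$ for all $v\notin\bar x\cup N$.

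Clause (E5) abbreviates a scheme of unconditional equations. To obtain it, write $b[\iota]$ for $a$ and $b_v[\iota_v]$ for the relevant $\rho\,v$. Only a small set of variables $v$ needs this treatment: if $v\notin\bar y$, then $\bar y\mathbin{\#}\mathsf{VAR}\ v$ by (E1), using the renaming that sends $\bar y$ to $v$. Consequently, models are closed under binary products, substructures and quotients.

A *morphism* is a pair of maps commuting with all the operations. We use one letter for both maps.

**Theorem 8.** Under Assumption 2, the expressible terms and abstractions form the initial substitution model. That is, for every substitution model there is exactly one $f$ on expressible items such that

$$
\begin{aligned}
f(\mathsf{Var}\ x)&=\mathsf{VAR}\ x, &
f(\mathsf{Op}\ \delta\ (Z_i)_i)&=\mathsf{OP}\ \delta\ (fZ_i)_i,\\
f(\mathsf{Abs}\ \bar x\ X)&=\mathsf{ABS}\ \bar x\ (fX), &
f(Z[\rho])&=(fZ)[f\circ\rho]
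\end{aligned}
$$

for all expressible items and assignments. Moreover, $N\mathbin{\#}fZ$ for every small $N\ne V$ disjoint from $\mathrm{FV}\,Z$.

*Proof.* Let $D$ be the structure of expressible items. It clearly satisfies (E1)–(E4). In $D$, the relation $N\mathbin{\#}X$ implies that $N$ avoids $\mathrm{FV}\,X$, so (E5) follows from Prop 1(2).

Uniqueness holds because the operations generate $D$. The freshness statement follows by applying $f$ to $Z=Z[\iota]$, where $\iota$ sends $N$ to a variable outside $N$ and fixes the other variables.

For existence, let $R$ be the least substructure of $D\times M$, and let $h:R\to D$ be the projection. Its image is a substructure, so $h$ is surjective. We show that $h$ is injective. Then $h^{-1}$ followed by the other projection is the required morphism.

Every element of $R$ has one of the forms

$$\mathsf{VAR}\ x,\qquad\mathsf{OP}\ \delta\ (a_i)_i,\qquad(\mathsf{ABS}\ \bar x\ a)[\rho]$$

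with arguments in $R$, since by (E1)–(E4) these elements form a substructure.

We prove by induction on rank that each expressible item has only one preimage. For terms, this follows at once from the displayed forms and the induction hypothesis.

Let $A$ be an abstraction. Call an expressible term *low* if its rank is smaller than that of $A$. Low terms have unique preimages. Hence, if $h\,a$ is low, then:

> $(*)$ We have $a[\rho]=a$ whenever $\rho$ agrees with $\mathsf{VAR}$ on $\mathrm{FV}(h\,a)$. In particular, $N\mathbin{\#}a$ for every small $N\ne V$ disjoint from $\mathrm{FV}(h\,a)$.

Let $(B,\tau)$ be a presentation of $A$, with $B=\mathsf{Abs}\ \bar x\ Y$. The term $Y$ is low, so it has a unique preimage $a$. A *lift* of $\tau$ is a small assignment $\rho$ in $R$ with $h(\rho\,v)=\tau\,v$ for all $v\in\mathrm{FV}\,B$. Lifts exist because $h$ is surjective. We call $(\mathsf{ABS}\ \bar x\ a)[\rho]$ a *value* of the presentation.

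Every preimage of $A$ is a value of some presentation. By Prop 7, the following two claims therefore complete the proof.

*Claim 1: a presentation has only one value.* Let $\rho,\rho'$ be lifts. They agree on $\mathrm{FV}\,B$, because the corresponding terms $\tau\,v$ are low. Thus the set $N$ of variables outside $\bar x$ on which they differ is small and disjoint from $\mathrm{FV}\,Y$. By $(*)$, $N\mathbin{\#}a$.

If $N\cup\bar x=V$, then $\mathrm{FV}\,Y\subseteq\bar x$, and (E5) and $(*)$ give

$$(\mathsf{ABS}\ \bar x\ a)[\rho]=\mathsf{ABS}\ \bar x\ (a[\rho\langle\bar x\leftarrow\bar x\rangle])=\mathsf{ABS}\ \bar x\ a.$$

The same holds for $\rho'$.

Otherwise, choose $w\notin N\cup\bar x$, and let $\iota$ send $N\cup\bar x$ to $w$ and fix the other variables. Its range avoids $\bar x$, so (E5) and $(*)$ give

$$(\mathsf{ABS}\ \bar x\ a)[\iota]=\mathsf{ABS}\ \bar x\ (a[\iota\langle\bar x\leftarrow\bar x\rangle])=\mathsf{ABS}\ \bar x\ a.$$

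Since $\iota\bullet\rho=\iota\bullet\rho'$, the claim follows from (E4).

*Claim 2: a step preserves the value.* Consider a step from $(B,\tau)$ to $(B',\tau')$, where $B'=\mathsf{Abs}\ \bar y\ Y'=B[\theta]$. Let $a'$ be the preimage of $Y'$. Choose small assignments $\hat\theta,\rho'$ in $R$ with $h\circ\hat\theta=\theta$ and $h\circ\rho'=\tau'$.

Since $B[\theta\bullet\tau']=B[\tau]$, Prop 1(1) shows that $\hat\theta\bullet\rho'$ is a lift of $\tau$. By (E4), it suffices to prove

$$(\mathsf{ABS}\ \bar x\ a)[\hat\theta]=\mathsf{ABS}\ \bar y\ a'.$$

Let $N$ consist of the variables $v\notin\bar x\cup\mathrm{FV}\,Y$ with $v\in\bar y$ or $\theta\,v\ne v$. This set is small, and $N\mathbin{\#}a$ by $(*)$.

Let $v\notin\bar x\cup N$. Either $v\in\mathrm{FV}\,B$, so that $\theta\,v$ is a subterm of $B'$, or $\theta\,v=v\notin\bar y$. In both cases $\theta\,v$ is low and contains no variable of $\bar y$. As $\bar x$ does not exhaust $V$, neither does $\bar y$. So $\bar y\mathbin{\#}\hat\theta\,v$ by $(*)$.

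Clause (E5) now gives

$$(\mathsf{ABS}\ \bar x\ a)[\hat\theta]=\mathsf{ABS}\ \bar y\ (a[\hat\theta\langle\bar x\leftarrow\bar y\rangle]).$$

The image under $h$ of the body on the right is $B[\theta]@\bar y=Y'$. Since $Y'$ is low, that body is $a'$. ∎

### 4.2 Semantic Interpretation

Following [7], a *semantic domain* consists of sets $D_t$ and $D_a$, an operation $\mathsf{op}\ \delta$ of the appropriate arity for each symbol $\delta$, and a function

$$\mathsf{abs}_\beta:(D_t^I\to D_t)\to D_a$$

for each binder type $\beta$ with index set $I$. A *valuation* is a map $\xi:V\to D_t$. The functions from valuations to $D_t$ and to $D_a$ carry the operations

$$
\begin{aligned}
(\mathsf{VAR}\ x)\,\xi&=\xi\,x, &
(\mathsf{OP}\ \delta\ (a_i)_i)\,\xi&=\mathsf{op}\ \delta\ (a_i\,\xi)_i,\\
a[\rho]\,\xi&=a\,(v\mapsto\rho\,v\,\xi), &
(\mathsf{ABS}\ \bar x\ a)\,\xi&=\mathsf{abs}_\beta\,(d\mapsto a\,(\xi\langle\bar x\leftarrow d\rangle)).
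\end{aligned}
$$

**Theorem 9.** These operations form a substitution model. Hence there is a unique interpretation $\mathsf{sem}$ of the expressible items that commutes with them.

*Proof.* Clauses (E1)–(E4) hold by unfolding. If $N\mathbin{\#}a$, then $a\,\xi$ does not depend on the restriction of $\xi$ to $N$. For given $\xi$ and $d$, the two sides of (E5) apply $a$ to two valuations. Both equal $d$ on $\bar x$. At $v\notin\bar x\cup N$, they equal $\rho\,v\,\xi$ and $\rho\,v\,(\xi\langle\bar y\leftarrow d\rangle)$, which coincide because $\bar y\mathbin{\#}\rho\,v$. So the valuations differ only on $N$, and (E5) holds. Now apply Theorem 8. ∎

Since Theorem 8 allows operations with $|V|$ inputs, it also tells us which equations hold in these models.

**Theorem 10.** Under Assumption 2, suppose that $|V|<\mu$, as is the case when $V$ is finite. Let $p,q$ be expressions built from term metavariables by constructors and parallel substitution. Then $p=q$ holds in the models of all semantic domains iff it holds in all substitution models.

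*Proof.* One direction is Theorem 9. For the other, add for each metavariable $m$ a symbol $m$ with free inputs indexed by $V$. Reading the metavariable $m$ as $\mathsf{Op}\ m\ (v)_{v\in V}$ turns $p,q$ into expressible items $p^*,q^*$ of the extended signature.

Form a semantic domain from all items of this signature over $V$ and two additional variables. Take $\mathsf{op}=\mathsf{Op}$. Let $\mathsf{abs}_\beta\,g$ be the abstraction $A$ of type $\beta$ with $A@d=g\,d$ for all $d$, if there is one, and arbitrary otherwise. By Prop 1(4), there is at most one.

The map $Z\mapsto(\xi\mapsto Z[\xi])$ is injective, and it is a morphism by Prop 1(2). Since $p=q$ holds in the model of this domain, $p^*=q^*$.

Now take any substitution model of the original signature, with values $a_m$ for the metavariables. All assignments are small, so we can define $\mathsf{OP}\ m\ \rho=a_m[\rho]$. This operation satisfies (E2), by (E4). By (E3), the morphism of Theorem 8 sends $\mathsf{Op}\ m\ (v)_v$ to $a_m$. It therefore sends $p^*$ and $q^*$ to the values of $p$ and $q$, which must be equal. ∎

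If $V$ and the signature are finite, including all input sets, then (E1)–(E5) amount to finitely many equations. Every semantically valid equation in term metavariables then follows from this finite set, without auxiliary variables.

## 5 Returning to Unary Substitution

In this section, each binder consists of one variable and $\mu=\aleph_0$. An *FS model* [7] has constructor operations, unary substitution $a[b/y]$ and a freshness relation, subject to the following clauses.

- **(Fr)** A variable $x$ is fresh for $\mathsf{VAR}\ y$ if $x\ne y$. It is fresh for $\mathsf{OP}\ \delta\ (a_i)_i$ if it is fresh for every $a_i$. It is fresh for $\mathsf{ABS}\ y\ a$ if $x=y$ or $x$ is fresh for $a$.
- **(Sb1)** $(\mathsf{VAR}\ x)[b/y]$ is $b$ if $x=y$, and $\mathsf{VAR}\ x$ otherwise.
- **(Sb2)** $(\mathsf{OP}\ \delta\ (a_i)_i)[b/y]=\mathsf{OP}\ \delta\ (a_i[b/y])_i$.
- **(Sb3)** $(\mathsf{ABS}\ x\ a)[b/y]=\mathsf{ABS}\ x\ (a[b/y])$ if $x\ne y$ and $x$ is fresh for $b$.
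- **(Rn)** $\mathsf{ABS}\ x\ a=\mathsf{ABS}\ u\ (a[\mathsf{VAR}\ u/x])$ if $u$ is fresh for $a$ and has the varsort of $x$.

The other abstraction equality rule of [7] follows from (Rn). We show that these clauses can fail to give recursion outside the regular setting (5.1), and give a replacement (5.2).

### 5.1 Failure of the FS Clauses

A *finite law* is an implication whose premises, if any, are freshness statements, and whose conclusion is an equation or a freshness statement. All its expressions must be finite and built from metavariables, constructors and unary substitution.

**Theorem 11.** Let $V$ have one varsort and infinite cardinality $\kappa$. Suppose that the signature contains:

- a symbol $\mathsf{Lam}$ with one bound input;
- a symbol with $\nu$ free inputs for each cardinal $\nu<\kappa$;
- two symbols $\delta,\delta'$ with $\mathrm{cf}\,\kappa$ free inputs.

Let $K$ be any set of items closed under the constructors and unary substitution. There is an FS model, satisfying all finite laws true in $K$, into which no map from the named items commutes with the constructors.

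For singular $\kappa$, all the listed symbols have fewer than $\kappa$ inputs, so regularity cannot be dropped from the theorem of [7]. For regular $\kappa$, the result shows that its bound on branching is sharp.

*Proof.* Write $V$ as the union of a strictly increasing chain $(U_i)_{i<\mathrm{cf}\,\kappa}$ of sets of size less than $\kappa$, with distinct $x,y\in U_0$. Let $X_i$ be an operation symbol applied to an enumeration of $U_i$ without repetitions. Put

$$W=\mathsf{Op}\ \delta\ (X_i)_i,\qquad W'=\mathsf{Op}\ \delta'\ (X_i)_i.$$

Call a node labelled $\delta$ or $\delta'$ *clean* if all its grandchildren are variables or pointers, and no two of them with the same parent are equal. Write $Z\sim Z'$ if the two items coincide after $\delta'$ is changed to $\delta$ at all unclean nodes.

An unclean node stays unclean under the constructors and substitution. So $\sim$ is a congruence on $K$, and it preserves free variables. The quotient $K/{\sim}$, with freshness meaning non-occurrence, therefore satisfies the FS clauses and all finite laws true in $K$. Each variable and each $X_i$ is alone in its class.

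Modify one value of one operation in this quotient: let $\mathsf{OP}\ \delta$ send the family $(X_i)_i$ to the class of $W'$. Finite laws are unaffected, because no finite expression contains $\delta$. Clause (Fr) still holds. Only (Sb2) for $\delta$ needs checking.

Consider inputs $(Z_i)_i$ and a substitution $[Y/z]$. The case $Y=z$ is trivial, so let $Y\ne z$.

- The family $(Z_i[Y/z])_i$ is not $(X_i)_i$. Otherwise, each occurrence of $z$ in an $X_i$ would lie in a copy of $Y$. This forces $Y=X_i$ for every $i$ with $z\in U_i$, but there are infinitely many such $X_i$ and they are distinct. Hence the right side of (Sb2) is unchanged.
- The left side can change only if $(Z_i)_i=(X_i)_i$, when it becomes the class of $W'[Y/z]$. The root of this term is unclean: either $Y$ is not a variable, or some $U_i$ contains both $Y$ and $z$. Hence $W'[Y/z]\sim W[Y/z]$, and the left side is unchanged too.

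So the modified structure is an FS model. Suppose that a map $f$ into it commutes with the constructors. Let $W^*$ be $W$ with $x$ and $y$ exchanged. Then $fW$ is the class of $W'$, whereas $fW^*$ is the class of $W^*$.

Write $\lambda x.X$ for $\mathsf{Op}\ \mathsf{Lam}\ (\mathsf{Abs}\ x\ X)$. The terms $\lambda x.\lambda y.W$ and $\lambda y.\lambda x.W^*$ are equal, so

$$\lambda x.\lambda y.W'\sim\lambda y.\lambda x.W^*.$$

These two trees differ at a clean node, a contradiction. ∎

### 5.2 Recursion with Equational Premises

Let $\sigma,\sigma'$ range over finite, possibly empty, sequences $[b_1/y_1]\cdots[b_n/y_n]$ of unary substitutions. A *unary model* has constructor operations and unary substitution satisfying (Sb1), (Sb2) and:

> **(U)** Let $x,y$ have the same varsort. If $a[e/x]\sigma=b[e'/y]\sigma'$ for all $e,e'\in M_t$ with $e\sigma=e'\sigma'$, then $(\mathsf{ABS}\ x\ a)\sigma=(\mathsf{ABS}\ y\ b)\sigma'$.

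Let $D_1$ be the set of items generated by the constructors and unary substitution.

**Theorem 12.** For any nonempty $V$, any branching and any unary model $M$, exactly one map $f:D_1\to M$ commutes with the constructors and unary substitution. If $V$ is infinite, then $D_1$ is itself a unary model, and hence the initial one.

*Proof.* Uniqueness is clear. For existence, we turn $M$ into a semantic domain, with $\mathsf{op}=\mathsf{OP}$.

Say that $(x,a,\sigma)$ *fits* $g:M_t\to M_t$ if $g(e\sigma)=a[e/x]\sigma$ for all $e$. By (U), all triples that fit $g$ and have $x$ of a given varsort yield the same element $(\mathsf{ABS}\ x\ a)\sigma$. For that varsort, let $\mathsf{abs}\ g$ be this element, or an arbitrary one if no triple fits.

Theorem 9 gives an interpretation $\mathsf{sem}$. Define $fZ=\mathsf{sem}\ Z\ \mathsf{VAR}$ and $\xi_\sigma v=(\mathsf{VAR}\ v)\sigma$. By (Sb1),

$$\xi_{[e/x]\sigma}=\xi_\sigma\langle x\leftarrow e\sigma\rangle.$$

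We prove $\mathsf{sem}\ Z\ \xi_\sigma=(fZ)\sigma$ for all $\sigma$, by induction on the generation of $Z\in D_1$. For variables this is immediate, and for operations it follows from (Sb2).

For an abstraction $\mathsf{Abs}\ x\ X$, the induction hypothesis shows that $(x,fX,\sigma)$ fits $d\mapsto\mathsf{sem}\ X\ (\xi_\sigma\langle x\leftarrow d\rangle)$. Thus

$$\mathsf{sem}\ (\mathsf{Abs}\ x\ X)\ \xi_\sigma=(\mathsf{ABS}\ x\ (fX))\sigma.$$

For a substitution, Theorem 9 and the induction hypotheses give

$$\mathsf{sem}\ (Z[Y/y])\ \xi_\sigma=\mathsf{sem}\ Z\ (\xi_\sigma\langle y\leftarrow(fY)\sigma\rangle)=(fZ)[fY/y]\sigma.$$

With $\sigma$ empty, these two equations say that $f$ commutes with the respective operation. With $\sigma$ arbitrary, they then complete the induction. Commutation with $\mathsf{Var}$ and $\mathsf{Op}$ holds by definition.

Finally, let $V$ be infinite and assume the premise of (U) in $D_1$. Choose two variables substituted by neither $\sigma$ nor $\sigma'$. Taking each as $e=e'$ shows that the two abstractions have the same openings at both variables. They are equal by Prop 1(4). ∎

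**Corollary 13** (Gheri and Popescu [7])**.** In the regular setting, the terms and abstractions form the initial FS model.

*Proof.* The items clearly form an FS model. Given any FS model, let $M_0$ consist of the values of quasiterms in it. By (Fr) and regularity, all but fewer than $\kappa$ variables are fresh for a given element of $M_0$. For $u\ne y$ fresh for $a$ and $b$ and of the varsort of $x$, clauses (Rn) and (Sb3) give

$$(\mathsf{ABS}\ x\ a)[b/y]=\mathsf{ABS}\ u\ (a[\mathsf{VAR}\ u/x][b/y]).$$

Induction on rank now shows that substituting a variable into the value of a quasiterm gives the value of a quasiterm of the same rank. A second induction, using the same equation, shows that $M_0$ is closed under substitution.

To check (U) in $M_0$, choose $u$ of the appropriate varsort that is fresh for $a$, $b$ and all elements in $\sigma,\sigma'$, and is substituted by neither sequence. With $e=\mathsf{VAR}\ u$, we have

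$$(\mathsf{ABS}\ x\ a)\sigma=\mathsf{ABS}\ u\ (a[e/x]\sigma)=\mathsf{ABS}\ u\ (b[e/y]\sigma')=(\mathsf{ABS}\ y\ b)\sigma'.$$

Theorem 12 supplies the map, which by Prop 3(1) is defined on all items and is unique. It preserves freshness by (Fr) and induction on named items. ∎

Every function defined by Corollary 13 is also an instance of Theorem 8. In the regular setting, a finite parallel substitution is a sequence of unary ones through fresh variables. The kernel of the function is therefore a congruence for finite parallel substitution, and its image is a substitution model.

## 6 Discussion, Related Work and Future Work

**Recursion Principles.** The closest results are the FS theorem [7] and Popescu's equational characterizations by renaming and by term-for-variable substitution [16]. The latter concern finitary syntax over infinitely many variables. We follow [16] in expressing freshness by a preceding renaming. The clause (E5) itself is modelled on Stoughton's definition of parallel substitution [20].

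The recursors of Norrish [13] and Pitts [15] use swapping or permutation, and [17] compares them with the substitution-based ones. Swapping never leads outside the named terms, so the problem solved by Prop 7 does not arise for it. The functorial framework of [2, 3] covers infinite branching and infinite binders under a regularity assumption. It also covers modular and non-well-founded types, which we do not treat.

**Nameless Syntax.** The presheaf models of [5] provide contexts of every finite size. De Bruijn monads [11] use one infinite context and satisfy (E1), (E3) and (E4), with a shift making room for each bound variable. Our argument for uncountable $\mu$ is a named form of this shift. For $\mu=\aleph_0$ no shift is available, and the work is done by Props 5–7. The idea of contracting along disjoint paths without increasing a width is familiar from tree decompositions [21].

**Algebraic Logic.** Pigozzi and Salibra represent locally finite binding algebras of infinite dimension by functions [14]. Salibra and Goldblatt dispense with local finiteness for the $\lambda$-calculus with $\beta$-conversion and infinitely many variables [19]. Gabbay and Mathijssen prove completeness for a nominal theory of substitution over infinitely many atoms [6]. Theorem 10 includes finite dimension. It contrasts with the non-finite axiomatizability of representable polyadic algebras of finite dimension at least three [12], where the binders are required to be quantifiers.

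The countermodel of Theorem 11 is in the spirit of Henkin's twisting of cylindric algebras [9]. Rule (U) adapts the weak extensionality condition on $\lambda$-models [10].

**Limitations and Future Work.** Our proofs have not been mechanized. With finite substitutions, the initial model consists of the expressible items. These include all named items, but need not include every nameless tree. Our terms are also unsorted, and part (a) of the proof of Prop 7 uses this when it lets any variable stand for any subterm. Sorted terms would require a cut that respects a separate bound for each varsort, and we make no claim about that case.
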